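# Good Decision Rules Share Their Cross-Validation Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Chou et al. (2025) choose among launch rules for A/B tests by $P$-fold cross-validation on past experiments. Each rule is then run on a fraction $1-1/P$ of the data, which biases its score by order $1/P$ however many experiments are available. We ask how much return is lost by acting on these scores. In the Gaussian model of weak experiments, we prove that any two nearly optimal rules have nearly the same bias, so most of it cancels. If there are $K$ arms and some candidate is within $a$ of the best possible rule, the worst-case loss has exact order
$$\frac1P\min\Big\{1,\ \frac{K}{\sqrt P}+(K^2a)^{1/3}\Big\}.$$
The result needs no margin condition and holds for any number of metrics. In particular, a search over all two-arm rules loses order $P^{-3/2}$, while a choice between two rules can lose order $1/P$. With $N$ experiments and an optimal rule among the candidates, the best number of folds has order $N^{2/7}$. The loss then has exact order $N^{-3/7}$, improving on the usual bias–variance rate $N^{-2/5}$.

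## 1 Introduction

A firm that runs many A/B tests needs a *decision rule*, which turns the results of a test into a choice of arm. Chou et al. [6] compare such rules by their cumulative returns over past tests. To avoid the winner's curse, they let a rule pick an arm on $P-1$ folds and measure that arm on the remaining fold.

The rule is therefore scored on less data than it will have in use. Chou et al. give an example in which the biased scores still put proxy metrics in the right order. They also suggest learning a rule, instead of picking one from a short list, as future work. Both points lead to one question: *with unlimited past experiments, how much return is lost by adopting the rule with the best cross-validated score?*

Each score is off by $O(1/P)$, so the loss is $O(1/P)$. One might expect a larger set of candidates to exploit this bias more fully. In the worst case, the opposite holds. For two arms:

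- **A short list** can lose order $1/P$.
- **A list containing an optimal rule**, such as the list of all rules, loses at most order $P^{-3/2}$.
- **A list that comes within $a$ of optimal** loses at most order $P^{-3/2}+a^{1/3}/P$.

All three orders are attained. The intuition is that withholding a fold smooths each arm's reward, viewed as a function of the test statistics. The bias is thus a second derivative. It reverses a decision only where two arms are nearly tied and have different curvature, and such a tie cannot persist over a wide region.

The closest work is by Chen et al. [4], who study threshold rules for scalar Gaussian estimates. They identify experiment splitting [7], in its coupled bootstrap form [12], with Gaussian kernel smoothing. In our notation its bias has order $1/P$, and it estimates returns at rate $N^{-2/5}$ up to logarithms. They also give a different estimator, tailored to the noise law, that nearly attains $N^{-1/2}$; see [8] for another debiasing approach. Our subject is cross-validation itself, and we show that it can select faster than it estimates. The effect of fold bias on model selection is studied in [1], and the growth of the variance like $\sqrt P$ appears in [4, 11]. Koch et al. [10] study personalization under bounded signals.

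Our result is also related to fast rates in classification, where decisions converge faster than estimates under a margin condition that limits near ties [2]. We assume no such condition. The proof borrows the Gaussian rotation of Maurey and Pisier [13], as used by Kane [9], and the use of divided differences in sublevel set estimates [3]. The new ingredient is an inequality of Landau–Kolmogorov type for arbitrary selections among $K$ functions.

We proceed as follows:

- Section 2 defines the model and the loss.
- Section 3 proves that good rules share their bias.
- Section 4 gives a guardrail example that attains the bounds, and revisits the choice of a proxy.
- Section 5 treats finitely many experiments.

## 2 Framework and Notation

An experiment has $K\ge2$ arms with mean rewards $R\in\mathbb R^K$. A rule sees $d$ estimated treatment effects, which may cover several arms and metrics and may include the north star. As in Section 4 of [6], the estimates are Gaussian. We take their covariance as known and standardize them to z-scores
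$$X=\theta+Z,\qquad Z\sim\mathcal N(0,I_d).$$
The pair $(\theta,R)$ is independent of $Z$ and has an arbitrary law $G$ with $\mathbb E|R|<\infty$. For instance, $G$ may be the empirical law of the true effects in a fixed set of past tests. We call $G$ *weak* if the Euclidean norm $|\theta|$ and all $|R_k|$ are at most one.

A decision rule is a measurable map $D:\mathbb R^d\to\{1,\dots,K\}$. This includes launching the largest mean, using a proxy, and imposing significance thresholds or guardrails. Put
$$\rho=\sqrt{1-1/P},\qquad h=\arccos\rho\le1.12\,P^{-1/2}\qquad(P\ge2).$$
The z-scores computed from $P-1$ folds are distributed as $\rho\theta+Z$. The expected return of $D$ and the expectation of its cross-validated score are therefore
$$\Gamma(D)=\mathbb E[R_{D(\theta+Z)}],\qquad \Gamma_P(D)=\mathbb E[R_{D(\rho\theta+Z)}].$$
The Appendix treats rules written in raw estimates instead of z-scores.

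Let $\Gamma^*$ be the largest return over all rules. The *bias* and *shortfall* of $D$ are
$$B(D)=\Gamma_P(D)-\Gamma(D),\qquad \Delta(D)=\Gamma^*-\Gamma(D).$$
A *menu* $\mathcal D$ is any set of rules, and its *gap* is $\inf_{D\in\mathcal D}\Delta(D)$. The *loss* from adopting $D\in\mathcal D$ is
$$L(D)=\sup_{D'\in\mathcal D}\Gamma(D')-\Gamma(D).$$
A *CV winner* is a maximizer of $\Gamma_P$ on $\mathcal D$.

We write $\operatorname{osc}v=\max_kv_k-\min_kv_k$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

## 3 Selection by Cross-Validation

As a baseline, note that $\mathcal N(\theta,I)$ and $\mathcal N(\rho\theta,I)$ are within total variation $(1-\rho)|\theta|/\sqrt{2\pi}$. For weak $G$ this gives $|B(D)|\le1/P$, so every CV winner satisfies
$$L(D)\le 2/P.\tag{1}$$
To improve on (1), we bound differences of biases. We begin in one dimension.

**Lemma 3.1.** *Let $u:\mathbb R\to\mathbb R^K$ be $C^3$ and let $\alpha,\beta:\mathbb R\to\{1,\dots,K\}$ be measurable, all with a common period. For $h>0$, put*
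$$\delta u(t)=u(t+h)-2u(t)+u(t-h),\qquad r_\alpha(t)=\max_ku_k(t)-u_{\alpha(t)}(t),$$
*and define $r_\beta$ likewise. For every $\ell\ge h$, with integrals over one period,*
$$\int\big(\delta u_{\beta(t)}(t)-\delta u_{\alpha(t)}(t)\big)\,dt\le2h^2\Big(\frac1{\ell^2}\int(r_\alpha+r_\beta)+K\ell\int\operatorname{osc}u'''\Big).$$

*Proof.* Fix an arm $k$ for which $E=\{t:\alpha(t)=k\}$ has measure $\mu>0$ per period. Define
$$F(t)=\int_0^t\mathbf 1_E,\qquad Q(y)=\inf\{t:F(t)\ge y\}.$$
The map $Q$ carries Lebesgue measure to Lebesgue measure on $E$, and adding $\mu$ to $y$ adds one period to $Q(y)$. Since $F$ is 1-Lipschitz and $F(Q(y))=y$, we have $Q(y+\ell)-Q(y)\ge\ell$.

For almost every $y$, the points $t=Q(y)$ and $t_\pm=Q(y\pm\ell)$ all lie in $E$. Fix such a $y$, let $j=\beta(t)$, and put $v=u_j-u_k$. Then
$$v(t_\pm)\le r_\alpha(t_\pm),\qquad v(t)\ge-r_\beta(t).$$
Let $p=t-t_-$ and $q=t_+-t$, both at least $\ell$. By the mean value theorem for divided differences, some $\tau\in[t_-,t_+]$ satisfies
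$$v''(\tau)=\frac{2v(t_-)}{p(p+q)}-\frac{2v(t)}{pq}+\frac{2v(t_+)}{q(p+q)}\le\frac{r_\alpha(t_-)+2r_\beta(t)+r_\alpha(t_+)}{\ell^2}.$$
Also $\delta v(t)=h^2v''(\tau')$ for some $\tau'\in[t-h,t+h]\subseteq[t_-,t_+]$. Since $|v'''|\le\operatorname{osc}u'''$,
$$\frac{\delta v(t)}{h^2}\le\frac{r_\alpha(t_-)+2r_\beta(t)+r_\alpha(t_+)}{\ell^2}+H(y+\ell)-H(y-\ell),$$
where $H(y)=\int_0^{Q(y)}\operatorname{osc}u'''$.

Integrate over $y\in[0,\mu]$. By periodicity, the first term on the right contributes $2\ell^{-2}\int_E(r_\alpha+r_\beta)$. The rest contributes
$$\int_{-\ell}^{\ell}\big(H(y+\mu)-H(y)\big)\,dy=2\ell\int\operatorname{osc}u'''.$$
Summing over $k$ completes the proof. ∎

We now apply the lemma along a random ellipse in the space of z-scores. The law $G$ enters only through the moment
$$\kappa=\mathbb E\Big[\operatorname{osc}(R)\sqrt{|\theta|^2+9|\theta|^4+6|\theta|^6}\Big],$$
which is at most $8$ when $G$ is weak. Any positive upper bound on this moment may be used as $\kappa$ below.

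**Theorem 3.2.** *For any two rules $D,D'$ and every $\ell\ge h$,*
$$|B(D)-B(D')|\le h^2\Big(\frac{\Delta(D)+\Delta(D')}{\ell^2}+K\kappa\ell\Big).$$

*Proof.* For $0<s\le1$, define the smooth functions
$$g^{(s)}_k(x)=\mathbb E\big[R_k\,e^{s\theta\cdot x-s^2|\theta|^2/2}\big],\qquad g=g^{(1)}.$$
A Gaussian change of measure gives
$$\Gamma(D)=\mathbb E\,g_{D(Z)}(Z),\qquad \Gamma_P(D)=\mathbb E\,g^{(\rho)}_{D(Z)}(Z),\qquad \Gamma^*=\mathbb E\max_kg_k(Z).\tag{2}$$
Let $Z'$ be an independent copy of $Z$. Since $\rho=\cos h$, the Gaussian moment generating function gives
$$g^{(\rho)}(x)=\mathbb E\,g(x\cos h\pm Z'\sin h).$$

Put $Z_t=Z\cos t+Z'\sin t$. For every $t$, the pair $(Z_t,\dot Z_t)$ has the law of $(Z,Z')$, and $Z_{t\pm h}=Z_t\cos h\pm\dot Z_t\sin h$. Set $u(t)=g(Z_t)$, $\beta(t)=D(Z_t)$ and $\alpha(t)=D'(Z_t)$. Then, for every $t$,
$$B(D)=\tfrac12\,\mathbb E\,\delta u_{\beta(t)}(t),\qquad \Delta(D)=\mathbb E\,r_\beta(t),$$
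and likewise for $D'$ and $\alpha$. Taking expectations in Lemma 3.1 yields
$$B(D)-B(D')\le h^2\Big(\frac{\Delta(D)+\Delta(D')}{\ell^2}+K\ell\,\mathbb E\operatorname{osc}u'''(0)\Big).$$

It remains to bound the last expectation. With $U=\theta\cdot Z$ and $V=\theta\cdot Z'$,
$$\partial_t^3e^{\theta\cdot Z_t}\big|_{t=0}=e^U(V^3-3UV-V).$$
Given $\theta$, weighting by $e^{U-|\theta|^2/2}$ turns $(U,V)$ into $(|\theta|^2+|\theta|W_1,\ |\theta|W_2)$, where $W_1,W_2$ are independent standard normals. The polynomial factor becomes
$$|\theta|^3(W_2^3-3W_2)-3|\theta|^2W_1W_2-|\theta|W_2.$$
These three terms are orthogonal, so the second moment is $6|\theta|^6+9|\theta|^4+|\theta|^2$. Because $\operatorname{osc}$ is a seminorm, $\mathbb E\operatorname{osc}u'''(0)\le\kappa$. Exchanging $D$ and $D'$ gives the absolute value. ∎

The theorem makes no regularity assumption on the rules, and the two rules may disagree on most experiments. Small shortfalls alone force their biases together.

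**Corollary 3.3.** *Suppose $\mathcal D$ has gap at most $a$, and $D\in\mathcal D$ maximizes $\Gamma_P$ on $\mathcal D$ to within $\varepsilon$. Then*
$$L(D)\le2\varepsilon+5h^2\Big(K\kappa h+(K^2\kappa^2a)^{1/3}\Big).$$

*Proof.* For $D'\in\mathcal D$ we have $\Gamma(D')-\Gamma(D)\le\varepsilon+B(D)-B(D')$. Let $\Delta(D')$ tend to the gap and use $\Delta(D)\le L(D)+a$. Theorem 3.2 gives
$$L(D)\le\varepsilon+h^2\Big(\frac{L(D)+2a}{\ell^2}+K\kappa\ell\Big).$$
Take $\ell=\max\{\sqrt2\,h,\ (4a/(K\kappa))^{1/3}\}$. Then $h^2/\ell^2\le1/2$ and $4a/\ell^2\le K\kappa\ell$, so $L(D)\le2\varepsilon+3h^2K\kappa\ell$. ∎

This answers our question, up to constants, in all parameters at once.

**Theorem 3.4.** *Let $d\ge1$, $K\ge2$, $P\ge2$ and $a\ge0$. The supremum of the loss of a CV winner, over weak $G$ and menus with gap at most $a$, satisfies*
$$\sup L\asymp\frac1P\min\Big\{1,\ \frac K{\sqrt P}+(K^2a)^{1/3}\Big\}.$$
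*Menus of two rules attain this order. For $a=0$, so does the menu of all rules.*

*Proof.* The upper bound combines (1) with Corollary 3.3. Sections 4.1 and 4.2 prove the lower bound for $d=1$. Adding coordinates with zero effect extends it to every $d$. ∎

## 4 Example: Guardrail and Proxy Metrics

### 4.1 Setup

We first consider treatments that help when a guardrail metric stays put and hurt when it moves in either direction. Let $\theta$ be uniform on $\{-1,0,1\}$. Arm 1 is the control, with $R_1=0$.

Choose an integer $1\le n\le K-1$ and a width $w$ with $nw\le1/2$. Cut $I=[0,nw]$ into intervals $I_2,\dots,I_{n+1}$ of length $w$, with midpoints $x_k$. For $2\le k\le n+1$ and a constant $c\in(0,1)$, set
$$R_k=\begin{cases}c/2&\text{if }\theta=0,\\-\tfrac14e^{-\theta x_k}&\text{if }\theta=\pm1.\end{cases}$$
Any remaining arms have reward $-1$. This law is weak, and
$$g_k^{(s)}(x)=\tfrac16\big(c-e^{-s^2/2}\cosh(sx-x_k)\big).\tag{3}$$

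We compare two rules. The rule $D_0$ always keeps the control, so $\Gamma(D_0)=\Gamma_P(D_0)=0$. The rule $D_1$ launches arm $k$ on $I_k$ and keeps the control elsewhere. We will use that the normal density exceeds $1/3$ on $I$.

### 4.2 Closed-Form Analysis

**A menu with no gap.** Take
$$w=\frac1{2\sqrt P},\qquad n=\min\{K-1,\lfloor\sqrt P\rfloor\},\qquad c=e^{-1/2}\cosh(w/2).$$
By (3), $g_k$ is positive exactly on the interior of $I_k$, so $D_1$ is optimal among all rules. Since $\cosh(w/2)-\cosh y\ge(w^2/4-y^2)/2$ for $|y|\le w/2$,
$$\Gamma(D_1)\ge\frac n3\cdot\frac{e^{-1/2}}6\cdot\frac{w^3}{12}\gtrsim\frac1P\min\Big\{1,\frac K{\sqrt P}\Big\}.\tag{4}$$
However, $c\le e^{-1/2+w^2/8}<e^{-\rho^2/2}$. Thus $g_k^{(s)}<0$ everywhere, for all $k\ge2$ and $s\le\rho$. By (2), $D_0$ is the CV winner among all rules, and its loss is $\Gamma(D_1)$.

In this example, every fold count from $2$ to $P$ gives the same winner with the same score. That winner nevertheless forfeits all of the attainable return.

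**A menu with gap at most $a$.** Take $n=K-1$ and $w=\min\{1/(2n),(a/n)^{1/3}\}$. We seek a loss of order
$$\frac{nw}P\asymp\frac1P\min\{1,(K^2a)^{1/3}\}.\tag{5}$$
If $w<1/(2\sqrt P)$, then (4) already provides it. Otherwise, choose $c$ so that
$$\Gamma(D_1)=\frac{\Pr(Z\in I)}{100P}\ge\frac{nw}{300P}.$$

We first check the gap. Let $\eta=(c-e^{-1/2})/6$ be the common maximum of $g_2,\dots,g_{n+1}$. On $I_k$ we have $\eta-w^2/39\le g_k\le\eta$. Therefore
$$0<\eta\le\frac1{100P}+\frac{w^2}{39}\le\frac{w^2}{15},$$
and in particular $c\in(0,1)$. Moreover $g_k(x)\le\eta-(x-x_k)^2/20$, which is negative for $|x-x_k|\ge2w$. Hence $\Gamma^*\le4nw\eta\le nw^3\le a$, and $\{D_0,D_1\}$ has gap at most $a$.

Next, for $x\in I$ and $s\in[\rho,1]$,
$$\partial_sg_k^{(s)}(x)=\tfrac16e^{-s^2/2}\cosh(sx-x_k)\big(s-x\tanh(sx-x_k)\big)\ge\frac{e^{-1/2}}6\Big(\frac1{\sqrt2}-\frac14\Big)>\frac1{25}.$$
Since $1-\rho\ge1/(2P)$,
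$$\Gamma_P(D_1)\le\Gamma(D_1)-\frac{\Pr(Z\in I)}{50P}<0.$$
So $D_0$ wins and loses order (5). Together, (4) and (5) complete the proof of Theorem 3.4.

### 4.3 Gaussian Effects

The advantage of a large menu is also visible in the proxy model of [6]. Let $K=2$ and $R_1=0$. Let $(\theta,R_2)$ be centered Gaussian, with $\operatorname{Cov}\theta=\Lambda$ and $\operatorname{Cov}(\theta,R_2)=\lambda\neq0$. If $D_v$ launches when $v^\top X>0$, the calculation in [6] gives
$$\Gamma(D_v)=\frac{v^\top\lambda}{\sqrt{2\pi\,v^\top(\Lambda+I_d)v}},\qquad\Gamma_P(D_v)=\frac{v^\top\lambda}{\sqrt{2\pi\,v^\top(\Lambda+\rho^{-2}I_d)v}}.$$

**A list of proxies.** Cross-validation multiplies each return by a factor in $[\rho,1]$, and the factor is smaller for noisier proxies. It can therefore misrank them. If the best return on the list is positive, the winner keeps at least a fraction $\rho$ of it.

**All rules.** The CV winner is $D_v$ with $v=(\Lambda+\rho^{-2}I_d)^{-1}\lambda$, and the optimum has $v=(\Lambda+I_d)^{-1}\lambda$. In an eigenbasis of $\Lambda$, define probabilities $\omega_j\propto\lambda_j^2/(\Lambda_j+1)$ and ratios $q_j=(\Lambda_j+1)/(\Lambda_j+\rho^{-2})\in[\rho^2,1]$. The fraction of $\Gamma^*$ kept is
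$$\frac{\sum_j\omega_jq_j}{(\sum_j\omega_jq_j^2)^{1/2}}\ge\frac{2\rho}{1+\rho^2}=\sqrt{1-\frac1{(2P-1)^2}}.$$
This is Kantorovich's inequality, obtained by averaging $q_j^2+\rho^2\le(1+\rho^2)q_j$.

Both fractions are approached by two proxies with $\Lambda_1\to0$, $\Lambda_2\to\infty$ and suitable $\lambda$:

| Worst-case fraction kept | $P=2$ | $P=5$ | $P=10$ |
|---|---|---|---|
| A list of proxies | 70.7% | 89.4% | 94.9% |
| All rules | 94.3% | 99.4% | 99.9% |

Under Gaussian effects, a search over all rules thus loses order $P^{-2}$. Theorem 3.4 shows that exactly half of this gain in the exponent survives when the law of the effects is arbitrary.

## 5 Application: Choosing the Number of Folds

### 5.1 Setup

Now draw $N$ independent experiments from $G$. In each one, fold $p$ estimates $\theta$ by $\theta+\sqrt P\,\xi_p$ and $R$ by $R+\sqrt P\,\zeta_p$. The pairs $(\xi_p,\zeta_p)$ are i.i.d. centered Gaussian and independent of $(\theta,R)$. We assume $\xi_p\sim\mathcal N(0,I_d)$ and $\operatorname{Var}\zeta_{p,k}\le1$, and allow any correlation between the two. The procedure of [6] reads as follows.

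> **Selection by $P$-fold cross-validation**
>
> - For each experiment, rule and fold, compute the decision $D_{-p}=D\big(\rho\theta+(P-1)^{-1/2}\sum_{q\ne p}\xi_q\big)$ from the other folds.
> - Score the experiment by $\hat R^{CV}=\frac1P\sum_pR_{D_{-p}}+T$, where $T=P^{-1/2}\sum_p\zeta_{p,D_{-p}}$.
> - Average over experiments to obtain $\hat\Gamma^{CV}(D)$, and adopt a maximizer $\hat D\in\mathcal D$.

A rule has *degree* at most $m$ if it is determined by the signs of polynomials whose degrees sum to at most $m$. For example, a rule built from $m$ linear comparisons qualifies.

### 5.2 Results

**Theorem 5.1.** *Let $G$ be weak and $2\le P\le N$. Suppose $\mathcal D$ has gap at most $a$, consists of rules of degree at most $m$, where $m\ge1$, and satisfies $2\le|\mathcal D|\le\exp(N^{1/4})$. Then*
$$\mathbb E\,L(\hat D)\lesssim\frac K{P^{3/2}}+\frac{(K^2a)^{1/3}}P+P^{1/4}\sqrt{\frac{m\log|\mathcal D|}N}.$$
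*For all such $P,N$ and all $a\in[0,1]$, the reverse inequality holds in some instance with $d=1$ and $K=m=|\mathcal D|=2$.*

*Proof of the upper bound.* Let $\tilde D$ be the decision $D_{-1}$ recomputed with $\xi_2$ replaced by an independent copy. Neither $\tilde D$ nor $D_{-1}$ depends on fold 1, and neither $\tilde D$ nor $D_{-2}$ depends on fold 2. Using this and then Cauchy–Schwarz,
$$\mathbb E[\zeta_{1,D_{-1}}\zeta_{2,D_{-2}}]=\mathbb E\big[(\zeta_{1,D_{-1}}-\zeta_{1,\tilde D})(\zeta_{2,D_{-2}}-\zeta_{2,\tilde D})\big]\le4\Pr(D_{-1}\ne\tilde D).$$

We bound this probability as in [9]. For every $t$, the inputs of the two decisions are distributed as $\rho\theta+Z_t$ and $\rho\theta+Z_{t+b}$, where
$$b=\arccos\Big(1-\frac1{P-1}\Big)\le\frac{\pi}{2\sqrt{P-1}}.$$
Along the ellipse, the defining polynomials that do not vanish identically have at most $2m$ zeros in total. Averaging over $t$ gives $\Pr(D_{-1}\ne\tilde D)\le mb/\pi$. Hence $\mathbb ET^2\le1+2m\sqrt{P-1}$, and $\mathbb E(\hat R^{CV})^2\lesssim m\sqrt P$.

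Lemma 8 of [5] states that independent random vectors $W_i\in\mathbb R^J$, $J\ge2$, satisfy
$$\mathbb E\max_j\Big|\sum_i(W_{ij}-\mathbb EW_{ij})\Big|\lesssim\Big(\log J\cdot\max_j\sum_i\mathbb EW_{ij}^2\Big)^{1/2}+\log J\cdot\Big(\mathbb E\max_{i,j}W_{ij}^2\Big)^{1/2}.$$
Apply it to the scores, indexed by experiments and rules. Each $\zeta_{p,D_{-p}}$ is conditionally Gaussian with variance at most one, so each score has sub-Gaussian norm $\lesssim\sqrt P$. Thus $\mathbb E\max W_{ij}^2\lesssim P\log(N|\mathcal D|)$. Under our restrictions on $P$ and $|\mathcal D|$, the bound becomes
$$\mathbb E\max_{D\in\mathcal D}|\hat\Gamma^{CV}(D)-\Gamma_P(D)|\lesssim P^{1/4}\sqrt{m\log|\mathcal D|/N}.$$
Now use Corollary 3.3 with $\varepsilon$ equal to twice this maximum.

*Proof of the lower bound.* It suffices to attain each term separately. If $S$ has mean zero, variance one and $\mathbb ES^4\le C$, Hölder's inequality gives $\mathbb ES_+\ge1/(2\sqrt C)$. The Paley–Zygmund inequality then gives
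$$\Pr\big(S>1/(4\sqrt C)\big)\ge1/(16C).\tag{6}$$

For the first two terms, take the examples of Section 4.2 with $K=2$ and $\zeta_p=0$. Both have $w\ge1/(2\sqrt P)$. The per-experiment score of $D_1$ is bounded by one and has negative mean. Its conditional mean is at least $w/10$ when $\theta=0$ and is negative otherwise, so its variance is $\gtrsim w^2\gtrsim1/N$. The standardized sum of $N$ scores therefore has bounded fourth moment. By (6) applied to its negative, $D_0$ is selected with probability $\gtrsim1$. The resulting losses are (4) and (5).

For the last term, take $\theta=0$, $R=(0,-\epsilon)$ and $\zeta_p=(0,\xi_p)$. Let the menu consist of the optimal rule $D_0$ and the rule that launches when $X>0$. With $\phi$ the normal density and $W\sim\mathcal N(0,P-2)$, the second rule has $\mathbb ET=0$ and
$$\mathbb ET^2=\frac12+(P-1)\,\mathbb E[\phi(W)^2]=\frac12+\frac{P-1}{2\pi\sqrt{2P-3}}\gtrsim\sqrt P.$$
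Minkowski's inequality gives $\mathbb ET^4\le3P^2$. Since $P\le N$, the standardized sum again has bounded fourth moment. By (6), for some $\epsilon\asymp P^{1/4}N^{-1/2}$ with $\epsilon\le1$, the average of $T$ exceeds $\epsilon$ with probability $\gtrsim1$. On that event the second rule is selected, and it loses $\epsilon/2$. ∎

**Number of folds.** Fix $K$, $m\ge2$ and the maximum size of the menu, and let $a\le1$. The worst-case expected loss is smallest when $P$ has order $N^{2/7}+a^{4/15}N^{2/5}$, and it then has order
$$N^{-3/7}+a^{1/15}N^{-2/5}.$$
Better candidates therefore call for fewer folds.

**Learning a rule.** A small gap can be arranged without knowing $G$. Fix $d$ and $K$, and consider the rules $\arg\max_kf_k(x)$. Here each $f_k$ is a polynomial of degree at most $\lceil\log N\rceil$ whose orthonormal Hermite coefficients lie in $N^{-2}\mathbb Z\cap[-2,2]$.

For weak $G$, the degree-$j$ Hermite component of $g_k$ has Gaussian $L^2$ norm at most $(j!)^{-1/2}$. Truncating and rounding thus approximates each $g_k$ to within $O(1/N)$, and by (2) the gap is $O(1/N)$. This menu has $m=O(\log N)$ and $\log|\mathcal D|=O(\log^{d+1}N)$. With $P\asymp N^{2/7}$, Theorem 5.1 gives
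$$\Gamma^*-\mathbb E\,\Gamma(\hat D)=O\big(N^{-3/7}\log^{1+d/2}N\big),$$
uniformly over weak $G$. The comparison here is with the best of all measurable rules.

## 6 Conclusion

The bias of a cross-validated score overstates the cost of acting on it. Rules that are close to optimal are biased by nearly the same amount, and the worst-case loss falls from $1/P$ to $P^{-3/2}$ as the best candidate approaches the optimum. Fold bias is therefore no reason to keep the list of candidates short.

The analysis has limits. It assumes Gaussian estimates with known covariance. The bounds are free of $d$ only when the total signal $|\theta|$ is controlled, so metrics that carry additional signal do increase $\kappa$. The lower bounds concern cross-validation and do not apply to estimators that correct its bias. Finally, the orders are sharp but the constants are not, and at small fold counts (1) is numerically better than Corollary 3.3. Finding the exact constant, as Section 4.3 does for Gaussian effects, is a natural next step.

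## 7 Appendix

### 7.1 Rules Written in Raw Estimates

Suppose the estimates from $P-1$ folds are passed to the rule without adjusting for their larger standard errors. Then $\Gamma_P(D)=\mathbb E[R_{D(\theta+Z/\rho)}]$. The three-halves law now needs no moment condition on $\theta$, so it covers heavy-tailed effects. In exchange, it depends on the number of metrics.

**Proposition 7.1.** *Under this definition of $\Gamma_P$:*

*(a) Theorem 3.2 and Corollary 3.3 hold for every $G$, with $h=(P-1)^{-1/2}$ and $\kappa=\sqrt6\,(d+1)^{3/2}\,\mathbb E\operatorname{osc}R$.*

*(b) For every $P$ and all large $d$, there is a weak $G$ with $K=2$ for which the CV winner among all rules loses at least $1/(20P)$.*

*Proof.* (a) Lemma 3.1 holds on the whole line when $u$ and its first three derivatives are integrable. To see this, multiply $u$ by a smooth cutoff $\chi(t/A)\in[0,1]$, extend with a long period, and let $A\to\infty$.

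Let $\phi_d$ be the standard normal density on $\mathbb R^d$, and put $f_k(x)=\mathbb E[R_k\phi_d(x-\theta)]$. Since $\rho^{-2}=1+h^2$,
$$\Gamma(D)=\int f_{D(x)}(x)\,dx,\qquad\Gamma_P(D)=\int\mathbb E\,f_{D(x)}(x\pm hZ')\,dx.$$
Given $Z'=z$, apply the lemma to $u(t)=f(x+tz)$ on almost every line parallel to $z$, and integrate over those lines. The third derivative satisfies
$$\int\operatorname{osc}\big((z\cdot\nabla)^3f\big)\le\sqrt6\,|z|^3\,\mathbb E\operatorname{osc}R.$$
Averaging over $z$ and using $\mathbb E|Z'|^3\le(d+1)^{3/2}$ gives Theorem 3.2. The corollary follows as before.

(b) Let $R_1=0$ and $c=e^{-1/(8P)}$. With probability $1/2$, take $\theta=0$ and $R_2=-c$. Otherwise take $\theta$ uniform on $\{\pm d^{-1/2}\}^d$ and $R_2=1$. Up to a null set, the CV winner launches exactly when
$$e^{-\rho^2/2}\prod_{j=1}^d\cosh\big(\rho^2x_j/\sqrt d\big)>c.$$
On full-sample data, the law of large numbers shows that the left side converges in probability, as $d\to\infty$, to $e^{(\rho^4-\rho^2)/2}\le e^{-1/(4P)}<c$. The winner's return therefore tends to zero. Always launching returns $(1-c)/2>1/(17P)$. ∎
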